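# A Bounded Number of Policies Transfers to All Goals over Any Number of Disentangled Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can change each aspect of its world separately should be able to bring about any combination of them from a small stock of behaviours. Grimm et al. (2019) made this precise. Given $k$ independently controllable features with $m$ bins each, generalised policy improvement (GPI) over $km$ policies achieves all $m^k$ goal configurations. We show that the stock can be bounded independently of $k$. With the same cumulants and the same GPI rule, $2\lceil\log_2 m\rceil+6$ stationary stochastic policies suffice, and every goal is reached with probability one. For binary features two policies suffice, and one does not. We also show that $\lceil\sqrt{2k}\rceil+7$ policies suffice for any number of bins, which is optimal up to an additive constant when $m$ is large. The constructions give the features goal-dependent priorities, arranged so that in every non-goal state some policy gains more on an unmet feature than it loses on all the others.

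## 1 Introduction

A reinforcement learning (RL) agent may spend a long time in an environment before it is told what to do. One way to use that time is to fix a set of policies, called a basis, and learn their successor features. When a task arrives, GPI turns these predictions into a new policy without further planning. Every basis policy has to be evaluated, stored and consulted at each decision, so it matters how many are needed.

Grimm et al. (2019) studied this question for disentangled representations. They split each of $k$ features into $m$ bins and take one optimal policy for each feature and bin. They assume *optimal independent controllability* (OIC), which says that these policies leave the other features alone. Their main theorem states that, for each of the $m^k$ configurations of bins, some weight vector makes GPI over the $km$ policies achieve that configuration.

One might expect that at least one policy per feature is necessary. A policy that moves two features can repair one while spoiling the other, and it does not know the goal. For the indicator weights used by Grimm et al. this expectation is correct, as we prove. However, their theorem lets the weights be chosen for each goal, and this freedom changes the answer.

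Let $n^*(k,m)$ be the smallest basis size that suffices in every OIC environment, at a fixed discount factor $\gamma$. Our main contribution is the bound

$$
n^*(k,m)\le \min\left\{k,\;\; 2\lceil\log_2 m\rceil+6,\;\; \lceil\sqrt{2k}\rceil+7\right\}.
$$

We determine the answer at both ends of the range of $m$:

$$
n^*(k,2)=2,\qquad\qquad n^*(k,m)=\sqrt{2k}+O(1)\quad\text{for } m\ge k^{C_\gamma k}.
$$

In between, we prove a lower bound of order $\min\{k,\log m/\log\log m\}^{1/2}$.

These results concern exact successor features. Our basis policies are stochastic, although the resulting GPI policy is deterministic. We also make explicit the requirement that bins be reachable, and in infinite state spaces we require this uniformly in the starting state.

**Related work.** Successor features and GPI are due to Barreto et al. (2017). Apart from Grimm et al. (2019), the closest result is that of Alver and Precup (2022). In deterministic environments with independent features, they show that one policy per feature maximises the undiscounted return of every linear task. Alegre et al. (2022, 2025) construct bases that are optimal for all linear tasks, through a convex coverage set or a learned meta-policy. These works ask for more than goal achievement, and they do not give a basis whose size is independent of the number of features. The Boolean task algebra of Nangue Tasse et al. (2020) uses logarithmically many base tasks, which Terrés-Caballero and van Hoof (2026) reduce to two in deterministic environments. Each of their extended value functions has a separate slice for every goal, which here would mean $m^k$ slices. Our policies are not conditioned on goals, and each has only $km$ successor features. We know of no earlier bound below $k$ under OIC.

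Several of our tools are classical. Lemma 4.1 combines the inequality behind the GPI theorem with the drift argument of Foster (1953). Finding a coordinate on which two strings differ is the universal relation of communication complexity (Karchmer et al., 1995), and we solve it with decision lists (Rivest, 1987). The lists use the parity rule of the reflected binary code (Gray, 1953), and the split into parity classes was suggested by the signed hypercube of Huang (2019). Ordering rare transitions by powers of one small parameter is standard (Freidlin and Wentzell, 1984). The lower bound uses the familiar three-colouring of the line that separates points at distance between 1 and 2 (Eggleton et al., 1985).

## 2 Background

**Environments and goals.** An environment has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. We write $B=1/(1-\gamma)$ and $[m]=\{1,\dots,m\}$, and assume $k,m\ge2$. The representation assigns to each state a vector of bins $x(s)\in[m]^k$. A goal is a vector $g\in[m]^k$, and its region is $G_g=\{s:x(s)=g\}$. Following Grimm et al., a policy *achieves* $g$ if it visits $G_g$ with positive probability from every state. A goal that leaves some features unspecified can be completed arbitrarily, so our upper bounds apply to all $(m+1)^k$ partial goals as well.

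**Successor features.** The cumulants are $\phi_{ij}(s)=\mathbf 1\{x_i(s)=j\}$. Weights $w\in\mathbb R^{k\times m}$ define the reward $r_w=\sum_{ij}w_{ij}\phi_{ij}$. We multiply all values by $1-\gamma$, which does not affect any choice of action. Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. For a stationary policy $\pi$,

$$
\psi^\pi_{ij}(s,a)=\Pr{}^\pi\big(x_i(s_T)=j\mid s_0=s,\,a_0=a\big),\qquad V_w^\pi(s)=\mathbb E^\pi\big[r_w(s_T)\mid s_0=s\big].
$$

We use two elementary facts about $T$.

* **(T1)** Suppose that at each step after a stopping time $\sigma$, an event has conditional probability at most $\varepsilon$. Then it occurs in $(\sigma,T]$ with probability at most $\varepsilon\sum_{u\ge1}\mathbb E[\gamma^{\sigma+u}]\le B\varepsilon\Pr(\sigma\le T)$.
* **(T2)** If a set is visited by time $t$ with probability $q$, then it contains $s_T$ with probability at least $(1-\gamma)\gamma^tq$.

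**GPE and GPI.** Generalised policy evaluation (GPE) computes

$$
Q^\pi_w(s,a)=\sum_{ij}w_{ij}\psi^\pi_{ij}(s,a)=(1-\gamma)r_w(s)+\gamma\,\mathbb E\big[V^\pi_w(s')\mid s,a\big].
$$

A basis $\Pi$ is a finite set of stationary policies. A *GPI policy* for $w$ is any measurable selection

$$
\pi^{\rm GPI}_w(s)\in\arg\max_a\max_{\pi\in\Pi}Q_w^\pi(s,a).
$$

We say that $\Pi$ *covers all goals* if for each $g$ there is a $w$ such that every GPI policy for $w$ achieves $g$. Quantifying over GPI policies prevents the solution from being hidden in the tie-breaking rule. Our lower bounds use only the rule that prefers the lowest-numbered action.

## 3 Reward-Free Construction of a Basis

We keep the three stages of Grimm et al.: a representation is fixed, a basis is built without rewards, and a goal is then supplied. This section describes what we need from each stage.

**Representation.** The features are OIC if each cumulant $\phi_{ij}$ has an optimal deterministic policy $\pi^*_{ij}$ under which, from every state, the expectations of the cumulants of all other features stay at their initial values. Since cumulants are indicators, this means that $\pi^*_{ij}$ almost surely leaves $x_l$ unchanged for $l\ne i$.

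Some reachability is also needed, since features that never change satisfy this condition. We assume that there are $H\ge1$ and $\kappa_0>0$ such that, from every state, $\pi^*_{ij}$ visits $\{x_i=j\}$ by time $H$ with probability at least $\kappa_0$. For finite $\mathcal S$ this says only that every bin is reachable from every state, without which no basis covers all goals. An *OIC environment* is one that satisfies both conditions.

**Intrinsic policies.** Let $\mu_i$ choose uniformly among the actions that almost surely preserve every $x_l$ with $l\ne i$. These include the action of $\pi^*_{ij}$ for each $j$. Therefore, with $\kappa=\kappa_0|\mathcal A|^{-H}$:

> $\mu_i$ changes no coordinate other than $x_i$, and from every state it visits any given bin of $x_i$ by time $H$ with probability at least $\kappa$.

This is the only consequence of OIC that we use.

We also need to make chosen changes rare. Let $J\subset[m]$ be nonempty, let $x_l(s)\notin J$, and let $\varepsilon\in(0,1]$. A *gated move of $x_l$ into $J$ at rate $\varepsilon$* draws $a\sim\mu_l(s)$ and accepts it with probability $\min\{1,\varepsilon/q\}$, where $q=\Pr(x_l(s')\in J\mid s,a)$. It always accepts if $q=0$. After a rejection it plays a fallback policy that preserves $x_l$.

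**Lemma 3.1.** *A gated move brings $x_l$ into $J$ with probability at most $\varepsilon$. If it is repeated with the same $l,J,\varepsilon$, then with probability at least $\kappa\varepsilon$ the coordinate enters $J$ within $H$ steps and before any rejection.*

*Proof.* The first claim is immediate. For the second, let $F_t(s)$ be the probability that $\mu_l$ enters $J$ within $t$ steps. Let $\tilde F_t(s)$ be the probability that gated moves do so before any rejection. We show $\tilde F_t\ge\varepsilon F_t$ by induction on $t$, the case $t=0$ being trivial. Condition on the first proposed action. If $q\ge\varepsilon$, the gated move enters $J$ at once with probability $\varepsilon$, which is enough. If $q<\varepsilon$, the action is accepted, both processes make the same transition, and either both have entered $J$ or the induction hypothesis applies. Finally, $F_H\ge\kappa$. ∎

**Transfer to a goal.** Our weights have the form $w_{lj}=W_l\,\mathbf 1\{j=g_l\}$, with positive priorities $W_l=W_l(g)$. The indicator weights are the case $W_l=1$. If $x=x(s)$ and $x_i\ne g_i$, then every policy $\pi$ started at $s$ satisfies

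$$
V^\pi_w(s)-r_w(s)\;\ge\;W_i\Pr\big(x_i(s_T)=g_i\big)-\sum_{l\ne i}W_l\Pr\big(x_l(s_T)\ne x_l\big).\tag{1}
$$

## 4 Theoretical Results

We first show that GPI reaches the goal whenever, outside the goal, some basis policy makes (1) uniformly positive. If priorities and probabilities are powers of a small number, the sign of (1) is decided by its largest term. The problem is then to make that term belong to a coordinate on which $x$ and $g$ differ, although the priorities see only $g$ and the probabilities see only $x$. We solve this combinatorial problem and then realise the solution with stationary policies.

**A criterion for reaching a goal.**

**Lemma 4.1.** *Let $U=\max_{\pi\in\Pi}V^\pi_w$. Suppose that $U\ge r_w+\delta$ outside $G_g$, where $\delta>0$. Then under every GPI policy and from every state, the hitting time $\tau$ of $G_g$ satisfies*

$$
\mathbb E\,\tau\le\frac{\gamma\,(\max r_w-\min r_w)}{(1-\gamma)\,\delta}.
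$$

*Proof.* Let $a$ be a GPI action at $s\notin G_g$. Each $V^\pi_w(s)$ is an average of $Q^\pi_w(s,\cdot)$, so

$$
U(s)\le\max_{\pi\in\Pi}Q^\pi_w(s,a)\le(1-\gamma)r_w(s)+\gamma\,\mathbb E[U(s')\mid s,a].
$$

Rearranging gives $\mathbb E[U(s')\mid s,a]-U(s)\ge(1-\gamma)\delta/\gamma$. Sum this up to time $\min(\tau,t)$, use $\min r_w\le U\le\max r_w$, and let $t\to\infty$. ∎

**Locating an unmet feature.** A *selector with $n$ lists* for $[m]^d$ consists of an integer $M\ge1$ and functions

$$
R_l:[m]^d\to\{0,\dots,M-1\},\qquad\theta_l^p:[m]^d\to\{0,\dots,M\}\qquad(l\in[d],\ p\in[n]),
$$

where $R_l$ and $\theta_l^p$ depend only on coordinates $l+1,\dots,d$. Given $x$ and $g$, coordinate $l$ *fires* in list $p$ if $R_l(g)\ge\theta^p_l(x)$. In particular, a coordinate with threshold $M$ never fires. We require that whenever $x\ne g$, there is a list in which some coordinate fires and the smallest firing coordinate $i$ has $x_i\ne g_i$.

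**Lemma 4.2.** *For every $d$, there is a selector for $[m]^d$ with $2\lceil\log_2m\rceil$ lists.*

*Proof.* Encode the bins by distinct strings of $b=\lceil\log_2m\rceil$ bits. Let $x^{(t)}\in\{0,1\}^d$ collect the $t$-th bits of the coordinates of $x$. For $y\in\{0,1\}^d$, define the binary word

$$
\Gamma_l(y)=\big(\mathbf 1\{y_{l+1}+\dots+y_i\text{ is even}\}\big)_{i=l+1,\dots,d}.
$$

We read words as integers, most significant bit first, and read the empty word as $0$. Take $M=2^{bd}$, and let $R_l(g)$ be the concatenation $\Gamma_l(g^{(1)})\cdots\Gamma_l(g^{(b)})$.

There is one list for each $(t,c)\in[b]\times\{0,1\}$. In this list, the *colour* of coordinate $l$ is $x^{(t)}_{l+1}+\dots+x^{(t)}_d \bmod 2$. If the colour is not $c$, the threshold is $M$. If it is $c$, the threshold is $\Gamma_l(x^{(1)})\cdots\Gamma_l(x^{(t)})$, padded on the right with zeros to length $b(d-l)$.

Given $x\ne g$, let $t$ be the first index with $x^{(t)}\ne g^{(t)}$. Let $i_1<\dots<i_r$ be the positions at which these two strings differ, and let $c$ be the colour of $i_1$. In list $(t,c)$, a coordinate $l$ of colour $c$ fires exactly when $\Gamma_l(g^{(t)})\ge\Gamma_l(x^{(t)})$.

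If no differing position lies after $l$, the two words are equal and $l$ fires. Otherwise let $i$ be the first differing position after $l$. The two words first differ at $i$. At that position $\Gamma_l(x^{(t)})$ has a $1$ exactly when $l$ and $i$ have the same colour. Hence a coordinate of colour $c$ fails to fire if and only if the next differing position exists and has colour $c$.

Let $u$ be maximal such that $i_1,\dots,i_u$ all have colour $c$. No coordinate before $i_u$ fires, and $i_u$ does. Since $x_{i_u}\ne g_{i_u}$, this proves the lemma. ∎

A second construction is better when there are many bins.

**Lemma 4.3.** *If $\binom n2\ge d$, then for every $m$ there is a selector for $[m]^d$ with $n$ lists.*

*Proof.* Assign distinct two-element sets $E_i=\{p_i^+,p_i^-\}\subset[n]$ to the coordinates. For $l<i$, define a digit $\sigma_{li}(x)$ to be $m-x_i$ if $p_i^+\in E_l$, and $x_i-1$ otherwise. Take $M=m^d$ and

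$$
R_l(x)=\sum_{i>l}\sigma_{li}(x)\,m^{i-1},\qquad \theta_l^p(x)=\begin{cases}R_l(x)&\text{if }p\in E_l,\\ M&\text{otherwise.}\end{cases}
$$

Let $i$ be the last coordinate on which $x$ and $g$ differ. Choose $p=p_i^+$ if $g_i>x_i$, and $p=p_i^-$ otherwise. Coordinate $i$ fires because $R_i(g)=R_i(x)$. If $l<i$ and $p\in E_l$, then $E_l$ does not contain the other element of $E_i$. In both cases it follows that $\sigma_{li}(g)<\sigma_{li}(x)$. This is the most significant digit that changes, so $l$ does not fire. ∎

Next we convert "first to fire" into "largest exponent".

**Lemma 4.4.** *A selector with $n$ lists gives nonnegative integer functions $\alpha_l(g)$ and $e_l^p(x)$ with the following properties.*

1. *$e_l^p$ depends only on coordinates $l+1,\dots,d$, and $e_1^p\le e_2^p\le\dots\le e_d^p$.*
2. *For $x\ne g$ there are $p$ and $i$, with $x_i\ne g_i$, such that the scores $z_l=\alpha_l(g)-e_l^p(x)$ satisfy $z_i\ge1$ and $z_i\ge z_l+1$ for all $l\ne i$.*

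*Proof.* Put $\lambda_l=(2M)^{d-l}$ and $K=(2M)^d$, and define

$$
\alpha_l=Kl+\lambda_l(2R_l+1),\qquad e_l^p=Kl+2\lambda_l\theta_l^p .
$$

Property 1 holds because $0\le2\lambda_l\theta_l^p\le K$. Take the list $p$ and first firing coordinate $i$ supplied by the selector. Then $z_i\ge\lambda_i\ge1$. For $l<i$ we have $z_l\le-1$, and for $l>i$ we have $z_l\le(2M-1)\lambda_l\le\lambda_i-1$. ∎

**Guarantees for all goal configurations.**

**Theorem 4.5.** *Every OIC environment has a basis of at most*

$$
\min\left\{k,\;\;2\lceil\log_2m\rceil+6,\;\;\lceil\sqrt{2k}\rceil+7\right\}
$$

*stationary policies that covers all goals. If $m=2$, two policies suffice. In each case, every goal has positive priorities for which every GPI policy reaches it with probability one, in expected time bounded uniformly over starting states. The basis of size $k$ works with the indicator weights.*

*Proof.* We verify the hypothesis of Lemma 4.1 for three bases. Throughout, $0<c\le1\le C$ denote constants that depend only on $k,H,\kappa,\gamma$. The parameter $\eta\in(0,1)$ is chosen last.

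*Part 1: $k$ policies.* Take $\Pi=\{\mu_1,\dots,\mu_k\}$ and $W_l=1$. If $x_i(s)\ne g_i$, then (1) and (T2) give

$$
V_w^{\mu_i}(s)-r_w(s)\ge(1-\gamma)\gamma^H\kappa.\tag{2}
$$

*Part 2: two policies when $m=2$.* Apply Lemmas 4.2 and 4.4 with $d=k$. Let $L=\max_{p,l,x}e_l^p(x)$, and set

$$
\tilde e_1^p=0,\qquad \tilde e_l^p=L+e_l^p-e_1^p\in[L,2L]\quad(l\ge2).
$$

None of these functions depends on $x_1$.

For $p\in\{1,2\}$, the policy $\pi^p$ draws $l\in[k]$ uniformly at each step. If $l=1$, it plays $\mu_1$. Otherwise it makes a gated move of $x_l$ into its other bin, at rate $\eta^{\tilde e_l^p(x(s))}$ and with fallback $\mu_1$.

We claim that from any state with bin vector $x$,

$$
c\,\eta^{\tilde e_l^p(x)}\le\Pr\big(x_l(s_T)\ne x_l\big)\le C\,\eta^{\tilde e_l^p(x)}\qquad(l\in[k]).\tag{3}
$$

For the lower bound, with probability $k^{-H}$ the first $H$ draws all equal $l$. Accepted moves do not alter the bin vector until $x_l$ flips, so the rate stays constant. Now apply Lemma 3.1, or the property of $\mu_1$ if $l=1$, followed by (T2).

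The upper bound is trivial for $l=1$. For $l\ge2$, consider changes among coordinates $2,\dots,k$. If $x_l(s_T)\ne x_l$, then by time $T$ either the first such change has occurred at $l$, or at least two such changes have occurred. The rates keep their initial values until the first change, so by (T1) the former event has probability at most $B\eta^{\tilde e_l^p(x)}$. Each step produces such a change with probability at most $\eta^L$, so two applications of (T1) bound the latter event by $B^2\eta^{2L}\le B^2\eta^{\tilde e_l^p(x)}$. This proves (3).

Set $W_1=\eta^{-\alpha_1(g)}$ and $W_l=\eta^{-\alpha_l(g)-L}$ for $l\ge2$. For $x\ne g$, take $p$ and $i$ from Lemma 4.4. Then $W_l\,\eta^{\tilde e_l^p(x)}=\eta^{-z_l-e_1^p(x)}$ for every $l$. By (1) and (3),

$$
V_w^{\pi^p}(s)-r_w(s)\ge\eta^{-z_i-e_1^p(x)}\,(c-kC\eta).
$$

This is at least $c/2$ when $\eta\le c/(2kC)$.

*Part 3: general $m$.* Reaching a bin may now take several changes of the same coordinate, and we cannot afford a small factor for each change. The policy must commit to a coordinate and then move it freely. Being stationary, it records the commitment in the earlier coordinates.

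By Part 1 we may assume $k\ge3$. Put $d=k-2$, and call coordinates $k-1$ and $k$ the *flags*. Lemmas 4.2–4.4 give exponents for the first $d$ coordinates with

$$
n=\min\{2\lceil\log_2m\rceil,\ \lceil\sqrt{2k}\rceil+1\}\le2m
$$

lists.

*Relays.* Fix a list $p$, a flag $f$ and a bin $v$. In defining the *relay* $\nu[p,f,v]$, we refer to $f$ as coordinate $0$. Coordinate $0$ is *open* if $x_f=v$. A coordinate $l\in[d]$ is open if $x_l\ne1$. Coordinates that are not open are *closed*. The *stage* of a state is $\ell=\min\{d,1+o\}$, where $o$ is the length of the initial run of open coordinates among $0,1,\dots,d$.

At stage $\ell$ the relay plays $\mu_\ell$, with one exception. If $\ell<d$ and coordinate $\ell$ is closed, then with probability $1/2$ it instead makes a gated move of coordinate $\ell-1$ into its open bins. This move has rate $\eta^{e^p_{\ell+1}-e^p_\ell}$, evaluated at the current bins, and fallback $\mu_\ell$. The relay is thus a stationary policy.

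At a stage $\ell<d$, coordinate $\ell-1$ is closed. The stage changes only when a gated move opens it, and then becomes exactly $\ell+1$, because coordinate $\ell$ is closed at that moment. Stage $d$ is never left. At stage $\ell$, only coordinates $\ell-1$ and $\ell$ can change.

Start the relay at a state with bin vector $x$ and $x_f\ne v$, so that the stage is $1$. We claim that for all $l\in[d]$ and $j\in[m]$,

$$
\Pr\big(x_l(s_T)\ne x_l\big)\le C\eta^{e_l^p(x)-e_1^p(x)},\qquad \Pr\big(x_l(s_T)=j\big)\ge c\,\eta^{e_l^p(x)-e_1^p(x)}.\tag{4}
$$

During stage $\ell$, coordinates $\ell+1,\dots,d$ still have their initial values. By property 1 of Lemma 4.4, the rate used in that stage is therefore the constant $\varepsilon_\ell=\eta^{e^p_{\ell+1}(x)-e^p_\ell(x)}\le1$. Let $\sigma_\ell$ be the time at which stage $\ell$ begins. By (T1),

$$
\Pr(\sigma_{\ell+1}\le T)\le B\varepsilon_\ell\Pr(\sigma_\ell\le T).
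$$

Coordinate $l$ cannot change before $\sigma_l$, so multiplying these inequalities gives the upper bound in (4).

For the lower bound, consider a stage $\ell<l$. The relay plays $\mu_\ell$ until $x_\ell=1$, which takes at most $H$ steps with probability at least $\kappa$. By Lemma 3.1, it then advances within $H$ further steps with probability at least $2^{-H}\kappa\varepsilon_\ell$. Once at stage $l$, it visits $\{x_l=j\}$ within $H$ steps with probability at least $2^{-H}\kappa$. All of this takes at most $2dH$ steps. Multiplying the probabilities and applying (T2) proves (4).

*The basis.* Assign a bin $v(p)$ to each list, using each bin at most twice. The basis has the following $n+6$ members.

* The $n$ relays $\nu[p,k,v(p)]$.
* Four spare policies, indexed by $(a,v)\in\{1,2\}^2$. At a state with $x_k=j$, spare $(a,v)$ acts as $\nu[p,k-1,v]$, where $p$ is the $a$-th list with $v(p)=j$. If there is no such list, it acts as $\mu_1$.
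* The policies $\mu_{k-1}$ and $\mu_k$.

A spare never changes $x_k$, so along any trajectory it follows a single relay or $\mu_1$. Consequently, for every state and every list $p$, some basis policy satisfies (4). If $x_k\ne v(p)$, it is $\nu[p,k,v(p)]$. Otherwise it is the spare whose index $a$ selects $p$ and whose index $v$ differs from $x_{k-1}$.

Set $W_l=\eta^{-\alpha_l(g)}$ for $l\le d$, and $W_{k-1}=W_k=1$. Suppose that $x=x(s)$ and $g$ differ among the first $d$ coordinates. Take $p$ and $i$ from Lemma 4.4, and a basis policy $\pi$ satisfying (4). Each flag costs at most $1\le\eta^{1-z_i-e_1^p(x)}$ in (1). Hence

$$
V_w^\pi(s)-r_w(s)\ge\eta^{-z_i-e_1^p(x)}(c-kC\eta)\ge c/2
$$

when $\eta\le c/(2kC)$. If $x$ and $g$ differ only on the flags, (2) applies to $\mu_{k-1}$ or $\mu_k$. Lemma 4.1 completes the proof. ∎

## 5 Lower Bounds in a Resampling World

We now test these bounds against a simple finite environment. Its states are $(x,\mathsf{rest})$ and $(x,\mathsf{ready})$ for $x\in[m]^k$, and its actions are $0,1,\dots,k$.

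* At $(x,\mathsf{rest})$, action $0$ stays in place and every other action leads to $(x,\mathsf{ready})$.
* At $(x,\mathsf{ready})$, every action returns the agent to rest. Action $i\ge1$ also redraws $x_i$ uniformly from $[m]$.

Consider the policy that plays $i$ until $x_i=j$ and plays $0$ afterwards. It redraws $x_i$ as early and as often as possible and never leaves bin $j$, so it is optimal for $\phi_{ij}$. It also preserves the other features. The resampling world is therefore an OIC environment.

**Theorem 5.1.** *Suppose that $n$ stationary policies cover all goals of the resampling world, with arbitrary weights $w\in\mathbb R^{k\times m}$ for each goal.*

1. *If the weights are the indicator weights, then $n\ge k$.*
2. *If $m=2$, then $n\ge2$.*
3. *If $h$ is an integer with $2\le h\le k$ and $m>5B^2(25h\log_2m)^h$, then $n(n+1)/2\ge h$.*

*Proof.* Write $r_g$ for the reward chosen for goal $g$, and $V^p_g$ for the value of the $p$-th policy under it.

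*Step 1: a necessary condition.* For all $x\ne g$ there is an index $p=p(x,g)$ with

$$
V_g^p(x,\mathsf{ready})>r_g(x).\tag{5}
$$

Indeed, by the Bellman equation, $V_g^p(x,\mathsf{rest})$ is a convex combination of $r_g(x)$ and $V_g^p(x,\mathsf{ready})$. If (5) failed for every $p$, we would have $V_g^p(x,\mathsf{rest})\ge V_g^p(x,\mathsf{ready})$ for every $p$. Action $0$ would then be a GPI action at $(x,\mathsf{rest})$, and a GPI policy choosing it would stay there forever.

By (5), no $x\ne g$ maximises $r_g$. So the deficits $D_{ij}=w_{ig_i}-w_{ij}$ are positive for $j\ne g_i$. Put $\Delta_i(g)=\min_{j\ne g_i}D_{ij}$.

Now let $x$ differ from $g$ only in coordinate $i$. Let $P_{lj}=\Pr(x_l(s_T)=j)$ under policy $p(x,g)$ started at $(x,\mathsf{ready})$. Then (5) reads

$$
\sum_{j\ne x_i}P_{ij}\,(D_{ix_i}-D_{ij})>\sum_{l\ne i}\sum_{j\ne x_l}P_{lj}D_{lj}.\tag{6}
$$

For indicator weights, (6) implies that $i$ is the unique coordinate most likely to differ from its starting value at time $T$. At a fixed $x$, the $k$ directions therefore need $k$ different policies. This proves claim 1.

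*Step 2: separating the state from the goal.* We find numbers $q_l^p(x)\ge0$ such that, for most pairs $(x,g)$ that differ in a single coordinate $i$,

$$
q_i^p(x)\,\Delta_i(g)>q_l^p(x)\,\Delta_l(g)\qquad\text{for all }l\ne i,\text{ where }p=p(x,g).\tag{7}
$$

If $m=2$, take $q_l^p(x)=\Pr(x_l(s_T)\ne x_l)$ under policy $p$ from $(x,\mathsf{ready})$. Then (7) follows from (6) for every such pair.

Under the hypothesis of claim 3 we have $m\ge2B+1$. For policy $p$ started at $(x,\mathsf{ready})$, define

$$
q_l^p(x)=\frac{1-\gamma}{m}\sum_{t\ge0}\gamma^{t+1}\Pr(\text{the action at time }t\text{ redraws }x_l).
$$

For $j\ne x_l$,

$$
q_l^p(x)\le \Pr(x_l(s_T)=j)\le B\,q_l^p(x).
$$

The lower bound counts a redraw to $j$ in the step just before $T$. The upper bound is a union bound over all redraws to $j$ before $T$.

Apply (6) to a bin $x_i$ with $D_{ix_i}=\Delta_i$. The left side is positive, and it is at most $q_i^p(x)\big(B\Delta_i-\sum_{j\ne g_i}(D_{ij}-\Delta_i)\big)$. Hence

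$$
\sum_{j\ne g_i}(D_{ij}-\Delta_i)<B\Delta_i.
$$

Call $(x,g)$ *exceptional* if $D_{ix_i}-\Delta_i>\Delta_i/(2B)$. For each $g$ and $i$ there are at most $2B^2$ exceptional choices of $x$. For any other choice, the left side of (6) is at most

$$
B\,q_i^p(x)\left(\Delta_i+(m-1)\frac{\Delta_i}{2B}\right)\le(m-1)\,q_i^p(x)\,\Delta_i.
$$

The right side is at least $(m-1)q_l^p(x)\Delta_l$ for each $l\ne i$. So (7) holds for every pair that is not exceptional.

There are finitely many inequalities (7), all strict, so we may replace any zero $q_l^p(x)$ by a small positive number. Define

$$
\rho_{il}(g)=\log\frac{\Delta_i(g)}{\Delta_l(g)},\qquad \xi_{il}^p(x)=\log\frac{q_l^p(x)}{q_i^p(x)}.
$$

Both are antisymmetric in $(i,l)$, and (7) becomes

$$
\rho_{il}(g)>\xi_{il}^{p(x,g)}(x).\tag{8}
$$

*Step 3: binary features.* Suppose that $m=2$ and $n=1$. Fix coordinates $3,\dots,k$, and consider $x=(1,1)$, $x'=(2,2)$, $g=(2,1)$ and $g'=(1,2)$. Four uses of (8) give

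$$
\rho_{12}(g)>\xi_{12}(x)>\rho_{12}(g')>\xi_{12}(x')>\rho_{12}(g),
$$

a contradiction. This proves claim 2.

*Step 4: many bins.* Suppose that $n(n+1)/2<h$. We use only the directions in $[h]$.

For $i<l$, consider a plane obtained by fixing all coordinates other than $i$ and $l$. On this plane the functions $\rho_{il},\xi^1_{il},\dots,\xi^n_{il}$ take at most $(n+1)m^2\le Z:=hm^2$ values. Replace each value by its rank among these distinct values. Do this on every plane, and extend to $(l,i)$ by antisymmetry. Each instance of (8) compares two numbers from one plane, so it remains true. The quantities

$$
u_{il}^p(x)=\xi_{il}^p(x)-\rho_{il}(x)
$$

are now integers of absolute value less than $Z$.

A *type* is a pair $(p,p')$ with $1\le p\le p'\le n$. There are at most $h-1$ types. Direction $i$ *owns* type $(p,p')$ at $x$ if

$$
u_{il}^p(x)+u_{il}^{p'}(x)<0\qquad\text{for all }l\in[h]\setminus\{i\}.
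$$

By antisymmetry, a type has at most one owner at $x$. So at every $x$, some direction owns no type. By averaging, there are a direction $i$ and a line in that direction containing a set $Y$ of at least $m/h$ points at which $i$ owns no type.

For each $x\in Y$ and each type $(p,p')$, choose $l\in[h]\setminus\{i\}$ with $u_{il}^p(x)+u_{il}^{p'}(x)\ge0$. Record a label consisting of:

* the index $l$ and the sign of $u_{il}^p(x)$;
* if that sign is nonzero, the scale $b=\lfloor\log_2|u_{il}^p(x)|\rfloor$ and the residue $\lfloor\rho_{il}(x)/2^b\rfloor\bmod3$.

Since $m\ge h$, each type has at most $h(1+6\lceil\log_2Z\rceil)\le25h\log_2m$ possible labels.

Suppose that distinct $x,y\in Y$ have the same labels for all types, and that neither $(x,y)$ nor $(y,x)$ is exceptional. Name them so that $p=p(x,y)$ is at most $p'=p(y,x)$. Let $l$ be their common index for the type $(p,p')$, and put $\delta=\rho_{il}(y)-\rho_{il}(x)$. Using (8) in both directions, and then the choice of $l$, we obtain

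$$
u_{il}^p(x)<\delta<-u_{il}^{p'}(y)\le u_{il}^p(y).
$$

The two outer quantities have the same sign and cannot both be zero. They therefore have the same scale $b$, and $2^b<|\delta|<2^{b+1}$. It follows that $\lfloor\rho_{il}(x)/2^b\rfloor$ and $\lfloor\rho_{il}(y)/2^b\rfloor$ differ by $1$ or $2$. This contradicts the equality of their residues.

Thus, among $t$ points with identical labels, every pair is exceptional in at least one order. This gives $\binom t2\le2B^2t$, so $t\le4B^2+1\le5B^2$. Counting the points of $Y$,

$$
m/h\le5B^2(25h\log_2m)^{h-1},
$$

which contradicts the hypothesis on $m$. ∎

The hypothesis of claim 3 holds whenever $m\ge h^{C_\gamma h}$, for a sufficiently large constant $C_\gamma$. To see this, put $y=m^{1/h}$. It suffices that $y>125B^2h^2\log_2y$, and we have $h^2\le y^{2/C_\gamma}$ and $y\ge2^{C_\gamma}$. Combining Theorems 4.5 and 5.1 gives the following.

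**Corollary 5.2.** *Fix $\gamma\in(0,1)$. For all $k\ge2$, we have $n^*(k,2)=2$. If $m\ge k^{C_\gamma k}$, then*

$$
\sqrt{2k}-\tfrac12\le n^*(k,m)\le\lceil\sqrt{2k}\rceil+7.
$$

*There is a constant $c_\gamma>0$ such that, for all $k\ge2$ and $m\ge16$,*

$$
c_\gamma\min\left\{\sqrt k,\ \sqrt{\frac{\log m}{\log\log m}}\right\}\le n^*(k,m)\le O\big(\min\{\sqrt k,\ \log m\}\big).
$$

*If only indicator weights are allowed, the optimal worst-case basis size is exactly $k$.*

## 6 Conclusions

The $km$ policies in the theorem of Grimm et al. can be replaced by $O(\min\{\sqrt k,\log m\})$ policies, and by two when the features are binary. The cumulants and the GPI rule are unchanged, and goals are reached almost surely. Goal-dependent priorities are what take the basis below one policy per feature.

The smallest bases are costly in precision. Their priorities and gate rates are powers of $\eta$ whose exponents have $O(k^2\log m)$ bits, and the time bound from Lemma 4.1 is correspondingly large. The priorities are also prescribed by the goal rather than fitted by regression. We make no claim that these bases remain effective with approximately learned successor features, and the trade-off between basis size and precision is open. So is the exact growth of $\sup_k n^*(k,m)$, which our bounds place between the orders $\sqrt{\log m/\log\log m}$ and $\log m$.
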